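# When penalized EM finds the number of clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of clusters in a mixture is often selected within one run of the EM algorithm, which subtracts a level $\lambda$ from every weight and deletes the clusters whose weights reach zero. Existing consistency theorems concern a maximizer of a penalized likelihood and do not say where this iteration stops. We analyze the iteration for identifiable analytic families with nonsingular information and a compact, finite-dimensional parameter space. The start has a bounded number of clusters and an average log-likelihood within a fixed margin of the truth. The clusters need not be well separated. Under second-order identifiability, a moment condition and $\lambda\to0$, local maxima with surplus clusters disappear from this region if and only if $n\lambda\to\infty$. With arbitrarily small random ascent moves, the iteration then finds the true number of clusters. In contrast, for two strongly overlapping normal clusters with an unknown common variance, no sequence $\lambda\to0$ removes the surplus maxima. Finally, we show that a delayed, randomized and slowly vanishing penalty is consistent without second-order identifiability. This covers transformation mixtures for non-Gaussian functional data with cluster-specific eigenfunctions and fixed spline bases.

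**KEYWORDS**

clustering analysis, local maxima, non-Gaussian functional data, order selection, penalized EM algorithm

## 1 | INTRODUCTION

Mixture models are a standard tool for grouping curves, and the number of groups is rarely known. Criteria of BIC type are consistent under regularity conditions (Keribin, 2000), but they require a global maximization for every candidate number. This is costly when each cluster has its own mean and covariance functions.

A popular alternative starts the EM algorithm with too many clusters and lets it remove the surplus. Figueiredo and Jain (2002) subtracted a level $\lambda$ of order $1/n$ from each weight at each step. Huang *et al.* (2017) derived the same kind of update from a logarithmic penalty, with $\lambda$ of order $n^{-1/2}$. Zhong *et al.* (2021) used it to cluster non-Gaussian functional data after an unknown transformation. Their simulations led them to conjecture that the result is insensitive to the initial number of clusters, and as efficient as if the true number were known.

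The consistency theorems in the last two papers concern a maximizer of the log-likelihood minus $n\lambda\sum_g\log(1+\pi_g/\epsilon)$, with $\epsilon$ very small. This penalty contains a charge of $n\lambda\log(1/\epsilon)$ per cluster. The update does not involve $\epsilon$ and never sees that charge. Whether it removes the surplus clusters depends on the local maxima of the remaining criterion.

Other related results do not answer this question. Rousseau and Mengersen (2011) showed that suitable priors empty surplus clusters in the posterior. Guha *et al.* (2021) merged the atoms of a posterior draw, and Manole and Khalili (2021) fused atoms through a penalty. Over-specified EM without a penalty has been analyzed for normal location mixtures in symmetric models (Dwivedi *et al.*, 2020), under separation (Zhou *et al.*, 2025), and at the population level on the line (arXiv:2612.34252). We are not aware of a theorem on the number of clusters that the penalized update returns.

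In this paper, we prove three results for finite-dimensional analytic families, with starts whose average log-likelihood is within a fixed margin of the truth. First, under second-order identifiability and a moment condition, $n\lambda\to\infty$ is the exact threshold for removing surplus local maxima. Second, the conclusion fails for every vanishing $\lambda$ in a normal mixture with unknown common variance. Third, a delayed version of the iteration returns the maximum likelihood estimator of the true order without second-order identifiability.

Section 2 introduces the model and Section 3 the algorithms. Section 4 states the theorems, and Section 5 applies them to functional data. Section 6 concludes. All proofs are in the Supporting Information.

## 2 | MIXTURE MODEL

Let $f(z;\theta,\eta)$ be a positive density with respect to a measure $\nu$. The parameter $\theta\in\Theta$ is specific to a cluster. The parameter $\eta\in\mathcal E$, which may be absent, is shared by all clusters; it can be a transformation or a common variance. Both $\Theta$ and $\mathcal E$ are compact boxes in Euclidean spaces. For $\omega=(\pi_1,\dots,\pi_k,\theta_1,\dots,\theta_k,\eta)$, put

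$$p_\omega(z)=\sum_{g=1}^k\pi_gf(z;\theta_g,\eta).\tag{2.1}$$

Let $\Omega_k$ be the set of all such $\omega$, with weights in the closed simplex. A *fit with $k$ clusters* is a point of $\Omega_k$ with positive weights.

The data $Z_1,\dots,Z_n$ are independent with density $p_0=p_{\omega_0}$, where $\omega_0$ has $C_0$ clusters and parameters $\pi_{j0},\theta_{j0},\eta_0$. Write $\mathbb P_n$ for the sample average and $\ell_n(\omega)=\mathbb P_n\log(p_\omega/p_0)$. The denominator $p_0$ only fixes an additive constant. Fix an upper bound $C>C_0$, and define

$$\mathcal R_n(\kappa)=\{\text{fits with at most }C\text{ clusters and }\ell_n\ge-\kappa\}.\tag{2.2}$$

The *oracle estimator* $\widehat\omega^{\rm or}$ maximizes $\ell_n$ over $\Omega_{C_0}$. Statements about estimators are understood up to a permutation of labels.

## 3 | ESTIMATION

### 3.1 | Penalized expectation maximization algorithm

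At the current fit, let $b_g=\pi_gf(\cdot;\theta_g,\eta)/p_\omega$ and $\bar b_g=\mathbb P_nb_g$. Given levels $0\le\lambda_g<1/C$, one step computes

$$(\theta^+,\eta^+)\in\arg\max_{\vartheta,\eta'}\sum_g\mathbb P_n\{b_g\log f(\cdot;\vartheta_g,\eta')\},\qquad \pi_g^+\propto(\bar b_g-\lambda_g)_+,\tag{3.3}$$

and deletes the clusters with $\pi_g^+=0$. Zero levels give ordinary EM (Dempster *et al.*, 1977). *Penalized EM* uses $\lambda_g=\lambda>0$. Its steps without deletion do not decrease

$$J_n(\omega)=\ell_n(\omega)-\lambda\sum_g\log\pi_g.\tag{3.4}$$

Local maxima of $J_n$ are taken among fits with the same number of clusters. A fit $\omega$ is *stationary* if the derivative of $J_n$ vanishes in every direction $u$ with $\omega\pm u\in\Omega_k$.

Like ordinary EM, the iteration can stop at a saddle point. The following safeguard, which we call *probing*, prevents this. Fix any radius in $(0,\lambda]$, however small. After each step, draw a point of $\Omega_k$ uniformly within this radius of the current fit, and move there if $J_n$ increases.

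### 3.2 | Delayed penalization

The *delayed algorithm* has three stages.

1. Run $T_n$ steps of ordinary EM.
2. Delete the clusters of weight at most $\lambda$ and renormalize. Draw the levels $\lambda_g$ once, independently and uniformly on $[\lambda,2\lambda]$, and run $\lceil\lambda^{-2}\rceil$ steps of (3.3).
3. Run ordinary EM to convergence.

### 3.3 | Selection of starting values and hyper-parameters

The margin $\kappa$ in our theorems does not depend on $n$. For any $N_n\to\infty$, the most likely of $N_n$ independent draws from a fixed positive density on $\Omega_C$ therefore lies in $\mathcal R_n(\kappa)$ with probability tending to 1; this follows from Lemma 1(a). For penalized EM one may take $\lambda=(\log n)/n$. For the delayed algorithm one may take $T_n=n$ and $\lambda=1/\log n$.

## 4 | LARGE SAMPLE PROPERTIES

Write $f_j=f(\cdot;\theta_{j0},\eta_0)$. We use the following conditions.

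**(C1)** For every $z$, $\log f(z;\cdot,\cdot)$ extends holomorphically to a fixed complex neighborhood of $\Theta\times\mathcal E$, where its modulus is at most $W(z)$. Here $W\ge1$ and $\sup_{\Theta\times\mathcal E}\int e^{aW}f\,d\nu<\infty$ for some $a>0$.

**(C2)** The $(\theta_{j0},\eta_0)$ are distinct interior points. If $\omega\in\Omega_C$ and $p_\omega=p_0$, then $\eta=\eta_0$ and $\sum_g\pi_g\delta_{\theta_g}=\sum_j\pi_{j0}\delta_{\theta_{j0}}$. The Fisher information $\mathbf I_0$ of the model with $C_0$ clusters is nonsingular at $\omega_0$.

**(C3)** The following functions are linearly independent: the $f_j$, their distinct first and second partial derivatives in $\theta$, the components of $\partial_\eta p_0$, and the densities $f(\cdot;\vartheta,\eta_0)$ at any finitely many other points $\vartheta\in\Theta$.

**(C4)** For some ball $\mathcal N$ about $\eta_0$, the function $\sup_{\Theta\times\mathcal N}f/p_0$ has a finite fourth moment under $p_0$.

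Conditions (C1) and (C2) allow normal clusters with unknown, cluster-specific covariances. Conditions of the type (C3) and (C4) are standard for over-specified mixtures (Chen, 1995; Keribin, 2000). We refer to (C3) as second-order identifiability. For normal clusters with unknown variance it fails, because of the heat equation (Ho and Nguyen, 2016).

**Theorem 1.** *Under Conditions (C1)-(C4), there is $\kappa>0$ such that the following hold for every sequence $\lambda\to0$.*

*(a) If $n\lambda\to\infty$, then with probability tending to 1, $J_n$ has exactly one local maximizer $\widehat\omega$ in $\mathcal R_n(2\kappa)$. It has $C_0$ clusters, and $\widehat\omega-\widehat\omega^{\rm or}=O_p(\lambda)$. At every other stationary point in this set, $J_n$ has positive second derivative along some curve.*

*(b) If $n\lambda\to\infty$, then with probability tending to 1 the following holds for every start in $\mathcal R_n(\kappa)$. Penalized EM stays in $\mathcal R_n(2\kappa)$, and its limit points are stationary. With probing, it converges almost surely to $\widehat\omega$.*

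*(c) If $n\lambda$ is bounded, then with probability bounded away from zero for large $n$, $J_n$ has a local maximizer in $\mathcal R_n(\kappa)$ with $C_0+1$ clusters.*

The limit in (b) depends neither on the start nor on the initial number of clusters. If also $\sqrt n\lambda\to0$, then $\sqrt n(\widehat\omega-\omega_0)\to N(0,\mathbf I_0^{-1})$. Part (c) covers the level used by Figueiredo and Jain (2002), whose full procedure also has an outer loop of forced deletions. The next result shows that (C3) cannot be dropped.

**Theorem 2.** *Let $f$ be the normal density with mean $\theta$ and common variance $\eta$, and let $p_0=\frac12N(-\mu,1)+\frac12N(\mu,1)$, with the true parameters interior to their boxes. For every sufficiently small fixed $\mu>0$ and every sequence $\lambda\to0$, the following event has probability bounded away from zero for large $n$. There is a nonempty open set of fits with four clusters that contains a local maximizer of $J_n$ and that penalized EM never leaves. Uniformly on this set, $\ell_n=o_p(1)$ and the weights tend to $1/4$.*

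*If $n^{3/4}\lambda\to\infty$, the probability tends to 1, and each true cluster is split into two whose means differ by exact order $\lambda^{1/6}$.*

The rates for $\lambda$ in Huang *et al.* (2017) and Zhong *et al.* (2021) satisfy $n^{3/4}\lambda\to\infty$. For $\lambda=n^{-1/2}$, the false split shrinks only as $n^{-1/12}$. A smaller common variance compensates for the splits, and the third moments then hold the weights in place against the penalty. Delaying the penalty lets the splits close first.

**Theorem 3.** *Under Conditions (C1) and (C2), there is $\kappa>0$ with the following property. Suppose that $T_n\ge n^{c}$ for some $c>0$, that $\lambda\to0$, and that $\log(1/\lambda)=o(\log n)$. Start the delayed algorithm at any data-dependent fit in $\mathcal R_n(\kappa)$. Then, with probability tending to 1, Stage 2 ends with exactly $C_0$ clusters and Stage 3 converges to $\widehat\omega^{\rm or}$.*

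The main step, Lemma 4, shows that the over-specified population likelihood has no suboptimal stationary points near its maximum, whatever the order of its degeneracy. The use of analytic geometry for singular models is due to Watanabe (2009).

## 5 | APPLICATION TO NON-GAUSSIAN FUNCTIONAL DATA

Consider the model of Zhong *et al.* (2021) with fixed bases. Curve $i$ is observed at a bounded number $n_i$ of times, whose law depends neither on the parameters nor on the cluster. Let $\mathbf B_i$ be the $n_i\times q$ matrix of bounded basis functions at these times. Assume that, with positive probability, $n_i>q$ and $\mathbf B_i$ has rank $q$. Given the times, in cluster $g$,

$$H_\eta(\mathbf Y_i)\sim N(\mathbf B_i\boldsymbol\alpha_g,\ \mathbf B_i\mathbf L_g\mathbf L_g'\mathbf B_i'+\sigma_g^2\mathbf I),\qquad H_\eta(y)=y+\sum_l\eta_lh_l(y).\tag{5.5}$$

The matrix $\mathbf L_g$ is $q\times K$ and lower triangular, with $K\le q$; it determines the eigenvalues and eigenfunctions of cluster $g$. The $h_l$ are linearly independent, have bounded continuous derivatives, and vanish on a half-line $(-\infty,y_0]$. Natural cubic splines with fixed knots have this form after a normalization of location and scale. The boxes keep $H_\eta'$, $\sigma_g^2$ and the diagonal of $\mathbf L_g$ above a positive constant.

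**Corollary 1.** *Suppose that the true cluster parameters in (5.5) are distinct and that all true parameters are interior. Then (C1) and (C2) hold, so Theorem 3 applies. In the submodel with $K=0$ and an unknown common error variance, (C3) and (C4) hold too, so Theorem 1 applies.*

Theorem 2 also has a functional form. Take constant cluster means, a fixed number of observations, a known error variance, and a normal random intercept with unknown common variance. This is a simple model with a shared covariance, as in James and Sugar (2003). The curve averages are sufficient and follow the model of Theorem 2.

## 6 | CONCLUSION

Under (C1)-(C4), penalized EM with probing finds the number of clusters from any start within a fixed likelihood margin, provided that $1/n\ll\lambda\ll1$. With an unknown common variance it can be trapped for every vanishing penalty. The delayed algorithm needs only (C1) and (C2).

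The results have three limitations. The margin $\kappa$ depends on the truth and is not explicit. The spline dimensions are fixed, and the transformation is updated by likelihood instead of by the estimating equation of Zhong *et al.* (2021). Finally, we have not determined whether the undelayed iteration can be trapped near the truth when all covariances are cluster-specific; that case is covered only by Theorem 3.

## SUPPORTING INFORMATION

### S.1 | Preliminaries

We use four known results.

- **(F1)** A square-integrable class that is Hölder continuous in a bounded Euclidean index, with a square-integrable Hölder constant, has polynomial bracketing numbers and is Donsker (van der Vaart, 1998, Section 19.2).
- **(F2)** Let $F$ be real analytic near a compact polytope, with a nonempty zero set in it. On the polytope, the distance to this set is at most a constant times a positive power of $|F|$ (Łojasiewicz's inequality; Bierstone and Milman, 1988).
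- **(F3)** The projection of a compact set defined by finitely many analytic inequalities is subanalytic, and so is its complement. Every point in the closure of a subanalytic set is the value at $s=0$ of an analytic arc that lies in the set for small $s>0$ (Hironaka, 1973; Bierstone and Milman, 1988).
- **(F4)** The support, in the uniform norm, of a continuous centered Gaussian process on a compact set contains its reproducing kernel Hilbert space (Bogachev, 1998).

Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$, $\lambda$ or the fit, and $c>0$ may change from line to line. Bounds on sample quantities hold uniformly in the fit with probability tending to 1. The variable $\zeta_n=O_p(n^{-1/2})$ bounds the difference between sample and population means over the finitely many Donsker classes used below.

Cauchy's estimates and (C1) give $|\partial^\alpha\log f|\lesssim W$ and $|\partial^\alpha f|\lesssim W^{|\alpha|}f$. Moving the parameter by $r$ changes $|f|$ by a factor $e^{O(r)W}$. These bounds justify differentiation under the integral sign.

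Let $\mathrm{KL}(\omega)=\int p_0\log(p_0/p_\omega)\,d\nu$. Let $d(\omega)$ be the Euclidean distance to $\Omega_k^0=\{\omega\in\Omega_k:p_\omega=p_0\}$, and put

$$D(\omega)=\int(p_\omega-p_0)^2e^{-2W}p_0\,d\nu.$$

The *surrogate* at $\omega$ is the function

$$\omega'\mapsto\sum_g\big[(\bar b_g-\lambda_g)\log\pi_g'+\mathbb P_n\{b_g\log f(\cdot;\theta_g',\eta')\}\big].$$

A step without deletion maximizes it. For $\lambda_g=\lambda\ge0$, Jensen's inequality shows that its increase from $\omega$ to $\omega'$ is at most that of $J_n$. The two functions have the same derivative at $\omega$.

**Lemma 1.** *Under (C1) and (C2), there is $\beta\in(0,1]$ such that the following hold for $k\le C$.*

*(a) The functions $\ell_n$ and $\mathrm{KL}$ are $\beta$-Hölder on $\Omega_k$, $\ell_n=-\mathrm{KL}+O(\zeta_n)$, and $\bar b_g\lesssim\pi_g^\beta$.*

*(b) If $k<C_0$, then $\mathrm{KL}\ge c$. Otherwise $d\lesssim D^c$, $D\lesssim\mathrm{KL}^{1/2}$ and $\mathrm{KL}\lesssim d^\beta$.*

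*(c) For small $d$, $p_0/p_\omega\lesssim e^{O(d)W}$.*

*Proof.* The functions $\log p_\omega$, $b_g$ and $b_g\nabla\log f(\cdot;\theta_g,\eta)$ are $O(W)$, with Lipschitz constants $O(e^{6W})$ in $\omega$. Their $\beta$-Hölder constants are thus $O(We^{6\beta W})$, and (F1) applies when $12\beta<a$. Also $b_g\le\min(1,\pi_ge^{2W})\le\pi_g^\beta e^{2\beta W}$. This proves (a).

The first claim of (b) follows from compactness and (C2). The function $D$ is analytic, because $(p_\omega-p_0)e^{-W}$ is holomorphic and uniformly bounded. Apply (F2), Pinsker's inequality with $D\le\int|p_\omega-p_0|\,d\nu$, and (a).

For (c), each $(\theta_{j0},\eta_0)$ is within distance $d$ of a fitted cluster whose weight is at least $\pi_{j0}/(2C)$. ∎

Hence a small $\kappa$ makes $d$ as small as we wish on $\mathcal R_n(2\kappa)$. Near $\omega_0$ in $\Omega_{C_0}$, the derivatives of $\log p_\omega$ are bounded by powers of $W$. By (C2) and the uniform law of large numbers, $\ell_n$ is uniformly strictly concave on a fixed ball $\mathcal B$ about $\omega_0$. The oracle estimator is consistent by Lemma 1, and a Taylor expansion gives $\sqrt n(\widehat\omega^{\rm or}-\omega_0)\to N(0,\mathbf I_0^{-1})$.

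For the rest of this subsection, assume also (C4), and put $M=W^6\sup_{\Theta\times\mathcal N}f/p_0$. Say that a function $q$ has *size $h$* if $\int q\,d\nu=0$ and $q$ is a sum of integrals of the derivatives $\partial^\alpha f$, $|\alpha|\le5$, against signed measures on $\Theta\times\mathcal N$ of total variation $O(h)$. Taylor remainders in integral form are of this type. By (F1),

$$|q|\lesssim hMp_0,\qquad|\mathbb P_n(q/p_0)|\lesssim h\zeta_n.$$

For small $d$, Lemma 1(c) and Hölder's inequality give

$$\mathbb P_n\{M^3\max(1,p_0/p_\omega)^2\}\lesssim1.\tag{S1}$$

Suppose that $p_\omega-p_0$ has size $h$ and $q$ has size $h'$. Since $1/p_\omega=1/p_0-(p_\omega-p_0)/(p_\omega p_0)$,

$$|\mathbb P_n(q/p_\omega)|\lesssim h'(h+\zeta_n),\qquad\mathbb P_n(q/p_\omega)^2\lesssim h'^2.\tag{S2}$$

Assign each $g$ to the *cell* $I_j$ of a nearest $\theta_{j0}$, and put $\Delta_g=\theta_g-\theta_{j0}$. Let $x$ collect $\eta-\eta_0$ and, for all $j$, the quantities $\sum_{I_j}\pi_g-\pi_{j0}$ and $\sum_{I_j}\pi_g\Delta_g$. Define

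$$R_j(\Delta,\eta)=f(\cdot;\theta_{j0}+\Delta,\eta)-f(\cdot;\theta_{j0},\eta)-\Delta'\nabla_\theta f(\cdot;\theta_{j0},\eta).$$

Then

$$p_\omega=q_x+\sum_j\sum_{g\in I_j}\pi_gR_j(\Delta_g,\eta),\tag{S3}$$

where $q_x$ is a smooth function of $x$ alone and $q_0=p_0$. Thus $p_\omega-p_0$ has size

$$h=\|x\|+\sum_g\pi_g\|\Delta_g\|^2\lesssim d.$$

The next bound is an empirical version of the local equivalence in Gassiat and van Handel (2014).

**Lemma 2.** *Under (C1)-(C4), $\mathbb P_n\{(p_\omega-p_0)/p_\omega\}\le-ch^2+O(h\zeta_n)$ for small $d$.*

*Proof.* Suppose $h>0$, and put $s=(p_\omega-p_0)/(hp_0)$. As $p_\omega\le Mp_0$, the left side is at most $O(h\zeta_n)-h^2\mathbb P_n(s^2/M)$. By (S3), $s$ is within $O(h)M$ of a function

$$p_0^{-1}\Big\{y'\nabla_xq_0+\sum_gw_gR_j(\Delta_g,\eta_0)/\|\Delta_g\|^2\Big\},\qquad w_g\ge0,\quad\|y\|+\sum_gw_g=1.$$

At $\Delta_g=0$, allow the quotient to take its limiting values $v_g'\nabla_\theta^2f_jv_g/2$, with $\|v_g\|=1$. With closed cells, this family is continuously indexed by a compact set and is $O(M)$.

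No member of the family is zero. Otherwise (C3) would force $w_g=0$ for $\Delta_g\ne0$, then $\sum_{I_j}w_gv_gv_g'=0$ for the remaining indices, and then $y=0$. Compactness and the uniform law of large numbers give $\mathbb P_n(s^2/M)\ge c$. ∎

**Lemma 3.** *Assume (C1), (C2) and (C4). Let $U$ be a compact Euclidean set and $h_n\to0$. Suppose that, uniformly in $u\in U$, the function $p_{\omega_n(u)}-p_0-h_np_0s_u$ has size $o(h_n)$, the function $p_0s_u$ has size 1, and $|s_u-s_v|\lesssim M\|u-v\|$. Let $\|\cdot\|_0$ be the norm of $L^2(p_0)$.*

*(a) If $\sqrt nh_n\to\infty$, then $h_n^{-2}\ell_n\{\omega_n(u)\}\to-\|s_u\|_0^2/2$ uniformly in probability.*

*(b) Let $h_n=An^{-1/2}$, $u_0\in U$ and $\delta>0$. With probability bounded away from zero for large $n$, $h_n^{-2}\ell_n\{\omega_n(u)\}$ is uniformly within $\delta$ of $(\|s_{u_0}\|_0^2-\|s_u-s_{u_0}\|_0^2)/2$.*

*Proof.* Lemma 1(b) gives $d\to0$. From (S1) and $|\log(1+t)-t+t^2/2|\le|t|^3\max\{1,(1+t)^{-1}\}$, we obtain

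$$h_n^{-2}\ell_n=h_n^{-1}\mathbb P_ns_u-\|s_u\|_0^2/2+o_p(1)$$

uniformly in $u$. By (F1), $\sqrt n\,\mathbb P_ns_u$ converges weakly to a centered Gaussian process, which proves (a). By (F4), its support contains $u\mapsto A\langle s_{u_0},s_u\rangle_0$, which proves (b). ∎

### S.2 | Proof of Theorem 1

*Step 1: Stationary points have $h\lesssim\lambda+\zeta_n$.* Let $\omega\in\mathcal R_n(2\kappa)$ be stationary. Call a heaviest member of each cell its leader. A leader has weight at least $c$, so its $\Delta_g$ is $O(h^{1/2})$.

Fix a small $r>0$, and define a direction as follows. For a nonleader with $\|\Delta_g\|\le r$, set $\dot\pi_g=0$ and $\dot\Delta_g=\Delta_g/2$. For the other nonleaders, whose total weight is at most $h/r^2$, set $\dot\pi_g=\pi_g$ and $\dot\Delta_g=0$. Move $\eta$ and the leaders so that $\dot x=x$. Solving this linear system gives, for each leader,

$$\dot\pi_g=O(h/r^2),\qquad\dot\Delta_g=\Delta_g/2+O(h/r^2).$$

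Only interior coordinates move, so $\dot J_n=0$.

The function $\Delta'\nabla_\Delta R_j/2-R_j$ has size $\|\Delta\|^3$. Hence (S3) gives $\dot p_\omega=p_\omega-p_0+e$, where $e$ has size $rh+h^{3/2}/r^2$. Also $\sum_g\dot\pi_g/\pi_g\ge-O(h/r^2)$. Lemma 2 and (S2) yield

$$0\le-ch^2+O\{h\zeta_n+(rh+h^{3/2}/r^2)(h+\zeta_n)+\lambda h/r^2\}.$$

Choose $r$ small and then $\kappa$ small. It follows that $h\lesssim\lambda+\zeta_n$.

*Step 2: A surplus cluster gives positive curvature.* If $k>C_0$, choose a nonleader $g$, with leader $l$. Keep all other coordinates fixed and set

$$\pi_g(s)=(1+s)\pi_g,\qquad\pi_l(s)=\pi_l-s\pi_g,\qquad\Delta_l(s)=\frac{\pi_l\Delta_l-s\pi_g\Delta_g}{\pi_l-s\pi_g}.$$

The vector $x$ is constant along this curve. Since $\pi_g\|\Delta_g\|\le h^{1/2}$, the function $\Delta_l(s)$ and its first two derivatives are $O(h^{1/2})$ at $s=0$. By (S3), $\dot p_\omega$ and $\ddot p_\omega$ have size $h$. The penalty contributes at least $\lambda$ to $\ddot J_n$. By (S2) and Step 1,

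$$\ddot J_n\ge\lambda+\mathbb P_n(\ddot p_\omega/p_\omega)-\mathbb P_n(\dot p_\omega/p_\omega)^2\ge\lambda-O(\lambda^2+\zeta_n^2).$$

If $\lambda\to0$ and $n\lambda\to\infty$, this is positive with probability tending to 1.

Fits in $\mathcal R_n(2\kappa)$ have at least $C_0$ clusters, and those with exactly $C_0$ lie in $\mathcal B$. On $\mathcal B$, the penalty and its first two derivatives are $O(\lambda)$. Thus $J_n$ is uniformly strictly concave there, with a unique stationary point, which is within $O(\lambda)$ of $\widehat\omega^{\rm or}$. This proves (a).

*Step 3: The trajectory.* Call a fit regular if the step from it deletes nothing. At a regular fit, Lemma 1(a) gives $\pi_g^\beta\gtrsim\lambda$, so $0\le J_n-\ell_n\lesssim\lambda\log(1/\lambda)$. Since $J_n$ does not decrease, a whole run of regular iterates lowers $\ell_n$ by at most $O\{\lambda\log(1/\lambda)\}$.

Any single step differs from an ordinary EM step only by $O(\lambda)$ in the weights. It therefore lowers $\ell_n$ by at most $O(\lambda^\beta)$, and the same holds for a probe. There are at most $C$ deletions. The total loss is thus $o(1)$, and the trajectory stays in $\mathcal R_n(2\kappa)$.

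After the last deletion, $J_n$ increases to a finite limit, and the weights are bounded away from zero. The gains in the surrogate tend to zero. Without probing, every limit point therefore maximizes its own surrogate and is stationary, as in Wu (1983).

With probing, consider a limit point of the probe centers that is not a local maximizer. Within half the probing radius of it, there is an open set from a fixed countable base on which $J_n$ exceeds its limiting value. At infinitely many steps, this set is drawn with conditional probability bounded below. By the conditional Borel–Cantelli lemma it is eventually drawn, which is impossible. Almost surely, all limit points are therefore local maximizers, and (a) gives (b).

*Step 4: Bounded $n\lambda$.* Let $h_n=An^{-1/2}$. Start from $\omega_0+h_ny$, multiply its weights by $1-h_nw$, and add a cluster at $\vartheta$ with weight $h_nw$. Let $U$ consist of the $u=(y,w,\vartheta)$ with $\|y\|\le1$, $1\le w\le3$, and $\vartheta$ in a closed interior ball that contains no $\theta_{j0}$. Let $u_0$ be the center of $U$.

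Lemma 3 applies with $p_0s_u=y'\nabla_\omega p_{\omega_0}+w\{f(\cdot;\vartheta,\eta_0)-p_0\}$. By (C3), $\|s_u-s_{u_0}\|_0\ge c$ on $\partial U$. The penalty oscillates over $U$ by $O(\lambda)=O(A^{-2})h_n^2$. For large $A$ and small $\delta$, on the event of Lemma 3(b), $J_n$ is larger at $u_0$ than anywhere on $\partial U$. It then has an interior maximizer, at which $\ell_n=o(1)$. This proves (c). ∎

### S.3 | Proof of Theorem 2

Conditions (C1), (C2) and (C4) hold, with $W(z)$ a multiple of $1+z^2$. Write $F(\theta)=f(\cdot;\theta,1)$.

*Step 1: Coordinates.* Place two fitted means near each true mean. Pair $j$ is determined by its total weight $w_j$ and by the mean $m_j$, variance $v_j$ and third central moment $k_j$ of its two-point distribution. For $u=(x,y,\tau)\in\mathbb R^5\times\mathbb R^2\times(0,\infty)$ and small $\varepsilon$, put

$$w_1=\tfrac12+\varepsilon^4x_0,\quad m_j=(-1)^j\mu+\varepsilon^4x_{j1},\quad v_j=\varepsilon^2\tau+\varepsilon^4x_{j2},\quad k_j=\varepsilon^4\tau^2y_j,\quad\eta=1-\varepsilon^2\tau.$$

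Near any compact set of $u$, these are local coordinates on the eight-dimensional set $\Omega_4$.

The fourth central moment of pair $j$ is $v_j^2+k_j^2/v_j=\varepsilon^4\tau^2+O(\varepsilon^6)$. Expand the density of the pair using $\partial_\eta f=\partial_\theta^2f/2$. The coefficient of $\varepsilon^4F^{(4)}$ is $\tau^2(1/8-1/4+1/24)=-\tau^2/12$. Up to a remainder of size $\varepsilon^5$, we get $p_\omega-p_0=\varepsilon^4p_0s_u$, where

$$p_0s_u=x'\psi+\frac{\tau^2}{12}G_y,\qquad G_y=y_1F'''(-\mu)+y_2F'''(\mu)-\frac{F^{(4)}(-\mu)+F^{(4)}(\mu)}2.$$

Here $\psi$ lists $F(-\mu)-F(\mu)$, $F'(\pm\mu)/2$ and $F''(\pm\mu)/4$.

The product of the two weights in pair $j$ is $w_j^2/(4+k_j^2/v_j^3)$. Consequently,

$$-\lambda\sum_g\log\pi_g=4\lambda\log4+\lambda\varepsilon^2\tau\|y\|^2/4+O(\lambda\varepsilon^4).\tag{S4}$$

*Step 2: The case $n^{3/4}\lambda\to\infty$.* Take $\varepsilon=\lambda^{1/6}$, so that $\sqrt n\varepsilon^4\to\infty$. By Lemma 3(a) and (S4), $\varepsilon^{-8}(J_n-4\lambda\log4)$ converges in probability, uniformly on compact sets, to

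$$\Psi(u)=-\|s_u\|_0^2/2+\tau\|y\|^2/4.$$

Let $S$ be the span of $F,F',F''$ at $\pm\mu$, and let $V(y)$ be the squared distance from $G_y$ to $S$ in $L^2(1/p_0)$. The space $S$ is spanned by $\psi$ and $p_0$, and $p_0$ is orthogonal to $\psi$ and $G_y$. Linear independence gives $V(y)>0$. Hence

$$\max_x\Psi=-\frac{\tau^4V(y)}{288}+\frac{\tau\|y\|^2}4,\qquad\max_{x,\tau}\Psi=\frac3{16}\Big\{\frac{18\|y\|^8}{V(y)}\Big\}^{1/3}.\tag{S5}$$

Expand the even and odd parts of $F$ to obtain

$$F(\theta)=\sum_{m\ge0}(\theta^2-\mu^2)^m(A_m+\theta B_m).$$

As $\mu\to0$, $A_m\to F^{(2m)}(0)/(2m)!$ and $B_m\to F^{(2m+1)}(0)/(2m+1)!$. These limits are nonzero multiples of distinct Hermite polynomials times $F(0)$. By dominated convergence, the Gram matrix of $\{A_m,B_m:m\le4\}$ in $L^2(1/p_0)$ tends to a positive diagonal matrix.

The space $S$ equals the span of $\{A_m,B_m:m\le2\}$. Modulo $S$, differentiation gives

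$$F'''(\pm\mu)\equiv\pm48\mu^3A_3+48\mu^4B_3,\qquad\frac{F^{(4)}(-\mu)+F^{(4)}(\mu)}2\equiv288\mu^2A_3+384\mu^4A_4.$$

Therefore

$$G_y\equiv48\mu^3(y_2-y_1-6/\mu)A_3+48\mu^4(y_1+y_2)B_3-384\mu^4A_4.$$

Consider the disk of radius $1/\mu$ about $y^*=(-3/\mu,3/\mu)$. With constants independent of small $\mu$, we have $V(y^*)\lesssim\mu^8$, whereas $V\gtrsim\mu^6$ on the boundary circle. Throughout the disk, $\|y\|\asymp1/\mu$. Fix $\mu$ so small that the second expression in (S5) is larger at $y^*$ than anywhere on the circle.

Next choose a sufficiently large compact interval of $\tau$ in $(0,\infty)$, and then a sufficiently large ball of $x$. Their product $U$ with the disk satisfies $\max_U\Psi>\max_{\partial U}\Psi$. With probability tending to 1,

$$\max_UJ_n>\max_{\partial U}J_n.\tag{S6}$$

*Step 3: The case $\lambda=O(n^{-3/4})$.* Take $\varepsilon^4=An^{-1/2}$, and let $U$ be a small closed ball about $u_0=(0,0,1)$. The map $u\mapsto s_u$ is injective. By (S4), the penalty oscillates by $O(A^{-3/2})\varepsilon^8$. For large $A$, Lemma 3(b) gives (S6) with probability bounded away from zero. Every subsequence of levels has a further subsequence covered by Step 2 or Step 3, so this conclusion holds for every $\lambda\to0$.

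*Step 4: Trapping.* Under (S6), the set $\mathcal O=\{u\in U:J_n>\max_{\partial U}J_n\}$ is open and contains a local maximizer. On $U$, $\bar b_g\to1/4$, so a step deletes nothing.

Join a fit in $\mathcal O$ to its update by first moving $(\pi,\theta)$ linearly and then moving $\eta$. The surrogate is concave in $(\pi,\theta)$, with a maximizer that does not depend on $\eta$, and it is unimodal in $\eta$. It is therefore nondecreasing along this path. Hence $J_n$ never falls below its starting value, and the path cannot meet $\partial U$. The update thus lies in $\mathcal O$. The remaining assertions follow from the coordinates of Step 1 and Lemma 1(a). ∎

### S.4 | Proof of Theorem 3

Only (C1) and (C2) are assumed in this subsection.

**Lemma 4.** *For every $\omega$ sufficiently close to $\Omega_k^0$, there is a vector $u$ with $\omega\pm u\in\Omega_k$ and*

$$\int(\partial_up_\omega/p_\omega)\,p_0\,d\nu\le-D(\omega)^2/2.$$

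*Proof.* By compactness, it suffices to work near one $\omega^*\in\Omega_k^0$. Call $g$ *tame* if $f(\cdot;\theta_g^*,\eta_0)/p_0$ has all moments under $p_0$, and *wild* otherwise. Every $g$ with $\pi_g^*>0$ is tame. Write $p_\omega-p_0=q+w$, where $w$ is the sum of the wild terms of (2.1).

Let $\|\cdot\|_\omega$ be the norm of $L^2(1/p_\omega)$, and put $\chi=\|p_\omega-p_0\|_\omega\ge D^{1/2}$. By Lemma 1(c), $\chi$ is finite and $\|\cdot\|_\omega\le\|\cdot\|_+$, where $\|\cdot\|_+$ is a fixed multiple of the norm of $L^2(e^{aW/2}/p_0)$. On a small complex ball about $(\theta_g^*,\eta_0)$, we have $|f|\le f(\cdot;\theta_g^*,\eta_0)e^{aW/8}$. By Hölder's inequality, $\omega\mapsto q$ is therefore analytic for the norm $\|\cdot\|_+$.

Put $t=\|\eta-\eta_0\|$. Call $\omega$ *good* if there is a $u$ with $\omega\pm u\in\Omega_k$ such that $u_{\theta_g}=0$ and $u_{\pi_g}=D\pi_g$ for all wild $g$, and

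$$\|\partial_uq-Dq\|_+\le D^{3/2}/4,\qquad\|u_\eta\|\le Dt^{1/2},\qquad t^{1/4}\|q\|_+\le D^{1/2}.\tag{S7}$$

After taking powers, these are analytic inequalities. Points with $D=0$ are good, with $u=0$.

We claim that all points near $\omega^*$ are good. Otherwise (F3) gives an analytic arc $\omega(s)$ in $\Omega_k$, starting at $\omega^*$, that is not good for $s>0$. Let $m\ge1$ be the order of the first nonzero Taylor coefficient of $p_{\omega(s)}-p_0$, so that $D\asymp s^{2m}$. Until the claim is proved, constants may depend on the arc.

Every wild weight is $O(s^m)$. To see this, suppose that the lowest order among the wild weights is $l<m$. The coefficient of $s^l$ equates a positive combination of wild densities to a finite combination of derivatives of tame densities. After division by $p_0$, the latter has all moments and the former does not. This is impossible. It follows also that $\|q\|_+=O(s^m)$.

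Start from $u=Ds\,\omega'(s)/m$, and reset its wild coordinates as required. This changes its weight coordinates by $O(Ds^{m+1})$. Restore their zero sum in one coordinate with $\pi_g^*>0$. Then $\|\partial_uq-Dq\|_+=O(Ds^{m+1})$.

Every analytic function $\varphi$ satisfies $|s\varphi'(s)|\lesssim|\varphi(s)|$ near zero. Apply this to the coordinates of $\eta-\eta_0$ and to the affine constraints defining $\Omega_k$. Since $D\to0$, we get $\|u_\eta\|\lesssim Dt$ and $\omega\pm u\in\Omega_k$ for small $s$. Thus (S7) holds for small $s$. This contradiction proves the claim.

At a good point with $D>0$, write

$$\partial_up_\omega=D(p_\omega-p_0)+e,\qquad e=\partial_uq-Dq+u_\eta'\partial_\eta w.$$

We have $|\partial_\eta w|\lesssim Ww$ and $0\le w\le p_\omega$. Split the integral at $W=L$, where $L=(2/a)\log(1/D)$. Condition (C1) gives

$$\|Ww\|_\omega\le L\|w\|_\omega+\Big(\int_{W>L}W^2w\,d\nu\Big)^{1/2}\lesssim L(\chi+\|q\|_+)+D^{1/2}.$$

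By (S7), $\|u_\eta'\partial_\eta w\|_\omega\lesssim D\chi Lt^{1/4}$. Lemma 1(b) gives $t\lesssim D^c$, so $Lt^{1/4}\to0$ as $D\to0$. Hence $\|e\|_\omega\le D\chi/2$ near $\omega^*$. Since $\int\partial_up_\omega\,d\nu=0$,

$$\int\frac{\partial_up_\omega}{p_\omega}p_0\,d\nu=-\int\frac{(p_\omega-p_0)\,\partial_up_\omega}{p_\omega}\,d\nu\le-\frac{D\chi^2}2\le-\frac{D^2}2.\qquad∎$$

Now consider a fit in which every $\theta_g$ is close to a true value. Choose any leader in each cell. Let $\bar\omega\in\Omega_{C_0}$ give the whole weight of each cell to its leader, and let $\delta$ be the largest distance between two $\theta_g$ in one cell. Let $\mathbf I_c\succeq\mathbf I_0$ be the complete-data information at $\omega_0$. Let $e$ be the length of $\bar\omega-\omega_0$ in the norm defined by $\mathbf I_c$, and put $t=e+\delta+\zeta_n$.

**Lemma 5.** *For small $t$, the ratios $\bar b_g/\pi_g$ equal $1+O(t)$ and differ by $O(\delta)$ within a cell. There is $\gamma<1$ such that a step with levels at most $2\lambda$ that deletes no leader gives*

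$$e^+\le\gamma e+O(\delta+\lambda+\zeta_n),\qquad\delta^+\le\{1+O(t)\}\delta.$$

*Proof.* For $\theta$ within $O(t)$ of a true value, we have $f(\cdot;\theta,\eta)/p_\omega\lesssim e^{O(t)W}$ and $|\log(p_\omega/p_0)|\lesssim tW$. These bounds and (F1) prove the first assertion. They also show that

$$A_n(\vartheta,\eta';\theta)=\mathbb P_n\Big\{\frac{f(\cdot;\theta,\eta)}{p_\omega}\log f(\cdot;\vartheta,\eta')\Big\}$$

and its derivatives up to order two are uniformly within $O(t)$ of those of

$$A(\vartheta,\eta';\theta)=\int f(\cdot;\theta,\eta_0)\log f(\cdot;\vartheta,\eta')\,d\nu.$$

The M-step maximizes $\sum_g\pi_gA_n(\vartheta_g,\eta';\theta_g)$. By the information inequality and (C2), $\sum_j\pi_{j0}\max_\vartheta A(\vartheta,\eta';\theta_{j0})$ is maximized only at $\eta_0$, and $A(\cdot,\eta_0;\theta_{j0})$ only at $\theta_{j0}$. Thus $\eta^+$ and all $\theta_g^+$ approach their true values as $t\to0$, however small the individual weights are.

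On the convex hull of the parameters in a cell, let $S(\theta)$ maximize $A_n(\cdot,\eta^+;\theta)$, so that $\theta_g^+=S(\theta_g)$. At the truth, $-\partial_\vartheta^2A$ and $\partial_\vartheta\partial_\theta A$ both equal the nonsingular information of $f_j$ for $\theta$. Hence $S$ is unique and differentiable, with bounded derivative

$$S'=-(\partial_\vartheta^2A_n)^{-1}\partial_\vartheta\partial_\theta A_n.\tag{S8}$$

In particular, the $\theta_g^+$ in a cell differ by $O(\delta)$.

Let $\omega'$ consist of $\eta^+$, the updated parameters of the leaders, and the weights $\sum_{I_j}\bar b_g$. Up to $O(\delta+\zeta_n)$, it solves the population score equations of the ordinary M-step from $\bar\omega$. Linearizing these equations, as in Dempster *et al.* (1977), gives

$$\omega'-\omega_0=(\mathbf I-\mathbf I_c^{-1}\mathbf I_0)(\bar\omega-\omega_0)+O(e^2+\delta+\zeta_n).$$

The matrix is a strict contraction in the chosen norm, and the penalty changes the weights by $O(\lambda)$. This proves the bound on $e^+$. It also gives $\omega'-\omega_0=O(t)$. Hence (S8) equals $\mathbf I+O(t)$, which proves the bound on $\delta^+$. ∎

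*Stage 1.* Choose $\kappa$ so that Lemma 4 applies on $\mathcal R_n(\kappa)$. Ordinary EM never leaves this set. At an iterate, take $u$ from Lemma 4. Since $|u_{\pi_g}|\le\pi_g$, the function

$$\partial_up_\omega/p_\omega=\sum_gb_g\{u_{\pi_g}/\pi_g+\partial_u\log f(\cdot;\theta_g,\eta)\}$$

is a bounded combination of members of the Donsker classes in the proof of Lemma 1. Along $\omega-su$, $0\le s\le1/2$, the surrogate thus has initial slope at least $D^2/2-O(\zeta_n)$ and bounded second derivative. Unless $D^2\lesssim\zeta_n$, the step increases $\ell_n$ by at least $cD^4$.

The total increase is at most $\kappa+O(\zeta_n)$. Hence some iterate has $D\lesssim T_n^{-1/4}+\zeta_n^{1/2}$. By Lemma 1, $\ell_n\ge-n^{-c}$ at that iterate, and therefore at all later ones. Applying Lemma 1 again, Stage 1 ends with $d\le n^{-c}$.

*Stage 2.* Since $n^{-c}=o(\lambda^2)$, every cluster that survives the initial deletion is within $n^{-c}$ of a true value. In each cell, take as leader the index $l$ that maximizes $\pi_l/\lambda_l$. Initially $e\lesssim\lambda$ and $\delta\le2n^{-c}$. For a nonleader $g$ with leader $l$, define

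$$\rho_g=\frac{\pi_g/\lambda_g}{\pi_l/\lambda_l}.$$

Fix a small $\tau>0$. The variables $\log(\lambda_g/\lambda)$ are independent of each other and of the weights, and have bounded densities. With probability $1-O(\tau)$, all initial $\rho_g$ are therefore at most $1-\tau$.

Suppose that $e\lesssim\lambda$, $\delta\le\lambda^2$ and all $\rho_g\le1-\tau$. Each leader then carries at least a fraction $1/(2C)$ of the weight of its cell, and it is not deleted. The number $x=\bar b_l/\lambda_l$ satisfies $c/\lambda\le x\le1/\lambda$. By Lemma 5,

$$\rho_g^+=\frac{[\rho_gx\{1+O(\delta)\}-1]_+}{x-1}\le\Big\{\rho_g-\frac{1-\rho_g}{x-1}+O(\delta)\Big\}_+\le(\rho_g-\tau\lambda/2)_+.$$

By Lemma 5 and induction, the three assumed bounds persist for $\lceil2/(\tau\lambda)\rceil$ steps, because during this time $\delta\le\exp\{O(1/\tau)\}n^{-c}\le\lambda^2$. By then every nonleader has been deleted. Afterwards $\delta=0$ and $e\lesssim\lambda$, so no further deletion occurs. As $\tau$ is arbitrary, Stage 2 ends with $C_0$ clusters with probability tending to 1.

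*Stage 3.* Lemma 5, with $\delta=0$ and zero levels, keeps the iterates in the interior of $\mathcal B$. Their limit points are stationary for $\ell_n$, and the only stationary point there is $\widehat\omega^{\rm or}$. ∎

### S.5 | Proof of Corollary 1

Take $\nu$ to be the law of the design combined with Lebesgue measure for $\mathbf Y$. Then $\log f$ is a normal log-density at $H_\eta(\mathbf Y)$ plus $\sum_r\log H_\eta'(Y_r)$. The covariance eigenvalues and $H_\eta'$ lie in a fixed compact subset of $(0,\infty)$. Hence $\log f$ has the required holomorphic extension, with $W$ a multiple of $1+\|\mathbf Y\|^2$. The vector $\mathbf Y$ is uniformly sub-Gaussian, so (C1) holds.

Any identity between densities or their derivatives holds for some design with $n_i>q$ and $\mathbf B_i$ of rank $q$. For such a design, the map from $(\boldsymbol\alpha,\mathbf L,\sigma^2)$ to the mean and covariance is injective, with injective differential. Indeed, $\sigma^2$ is recovered on the orthogonal complement of the columns of $\mathbf B_i$, and then $\mathbf L$ by the Cholesky recursion.

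On the orthant $(-\infty,y_0)^{n_i}$, the transformation is the identity. Distinct normal densities are linearly independent over the polynomials on any open set. Thus $p_\omega=p_0$ determines the mixing distribution. Likewise, in any linear relation among the scores, the coefficients of the weights and of the $\theta_j$ vanish.

The distribution function of the first observation is $G\{H_\eta(y)\}$, where $G$ is now known and $G'>0$. This determines $\eta$. A remaining score relation, with coefficients $c_l$, integrates to $G'\{H_{\eta_0}(y)\}\sum_lc_lh_l(y)=0$, so all $c_l=0$. This proves (C2).

In the submodel, $\theta=\boldsymbol\alpha$, and $\sigma^2$ is part of the shared parameter. Restrict a relation as in (C3) to the same orthant. The coefficients of the additional densities vanish, and so does the polynomial that multiplies each $f_j$. Its quadratic part gives

$$\mathbf B_i\mathbf A_j\mathbf B_i'+c_\sigma\pi_{j0}\mathbf I/2=0,$$

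where the symmetric matrix $\mathbf A_j$ holds the second-order coefficients and $c_\sigma$ multiplies $\partial_{\sigma^2}p_0$. Since $n_i>q$, we get $c_\sigma=0$ and then $\mathbf A_j=0$. The other coefficients vanish as before, which proves (C3).

Finally, $\log(f/p_0)\lesssim1+\|\mathbf Y\|+r\|\mathbf Y\|^2$ when the shared parameter is within $r$ of its true value. Taking $r$ small proves (C4). ∎
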